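# How Lazy Can Greedy Be? The Query Cost of Determinism and of Not Knowing $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a linear-time algorithm deliver everything that the greedy algorithm guarantees for monotone submodular functions? It can for one budget that is known in advance. We prove that greedy's two other classical guarantees are more expensive.

Our main result determines the deterministic query complexity of submodular cover up to logarithmic factors. On $n$ elements with integer values up to $2^b$, ratio $\alpha$ takes $\tilde\Theta(nb^2/\alpha)$ queries, for every $\alpha$ from $2b$ up to nearly $n$. Thresholded greedy is therefore essentially optimal among deterministic algorithms, and matching the greedy ratio within a constant can require $\tilde\Omega(n^2)$ queries. Since $\tilde O(n)$ randomized queries suffice, randomness gives a nearly quadratic speedup. Deterministic linear time is impossible even for polynomially bounded functions.

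We also show that an ordering whose prefixes are constant-factor approximations for all budgets up to $k$ takes $\Theta(n\log k)$ queries, even with randomization.

## 1. Introduction

Summarizing a large dataset means choosing a few items to stand for the rest. In exemplar-based clustering, sensor placement and active set selection, the quality of the choice has diminishing returns, and most of the running time goes into evaluating it.

Formally, let $V$ be a set of $n$ elements, let $f:2^V\to\mathbb R$ satisfy $f(\emptyset)=0$, and write $\Delta(B|A)=f(A\cup B)-f(A)$. The function is *monotone submodular* if $\Delta(e|A)\ge\Delta(e|A')\ge0$ whenever $A\subseteq A'$. An algorithm may query $f$ on any set, and its cost is the number of queries. Let $\mathrm{OPT}_k$ be the largest value of a set of size $k$. Nemhauser, Wolsey and Fisher (1978) showed that the first $\ell$ choices $A_\ell$ of the greedy algorithm satisfy

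$$f(A_\ell)\ge(1-e^{-\ell/k})\,\mathrm{OPT}_k\qquad\text{for all }\ell\text{ and }k .$$

This inequality is used in three ways.

1. **One budget.** For a given $k$, greedy has ratio $1-1/e$.
2. **Cover.** The remaining error decays exponentially. If $f$ is integer-valued, greedy finds a set with value $f(V)$ whose size is within a factor $1+\ln f(V)$ of the minimum (Wolsey 1982).
3. **Every budget.** A single run serves all $k$, so the size of the summary can be chosen afterwards.

Lazy evaluation (Minoux 1978) keeps all three guarantees. So does the threshold rule of Badanidiyuru and Vondrák (2014), up to a small loss, and it needs only one pass over $V$ for each scale of the marginal gains.

Mirzasoleiman et al. (2015) showed that the first guarantee needs no such logarithmic overhead. Their Stochastic-Greedy reaches $1-1/e-\varepsilon$ with $O(n\log(1/\varepsilon))$ queries. Unlike lazy greedy, it uses randomness and must be told $k$. Randomness was later shown to be unnecessary for linear time in this setting (Kuhnle 2021; Li et al. 2022). One may then hope for a deterministic linear-time algorithm that replaces lazy greedy altogether.

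In this paper we show that there is none.

- For cover, a deterministic algorithm must spend almost one full pass over the data for every bit of the function values (Theorems 1 and 2). Random sampling avoids this cost (Proposition 4).
- For the every-budget guarantee, even a randomized algorithm must spend a constant fraction of a pass for every scale of the budget (Theorem 5).

The bounds are unconditional, allow queries to arbitrary sets, and survive any constant-factor loss in the approximation ratio.

## 2. Related Work

The ratios of greedy are essentially the best achievable in polynomial time, both for maximization and for cover (Feige 1998). Much subsequent work therefore asks how cheaply they can be reached.

**Faster Algorithms:** Buchbinder, Feldman and Schwartz (2015) also obtained a linear-query sampling algorithm for one budget. The deterministic algorithms of Kuhnle (2021) and Li et al. (2022) use $O(n/\varepsilon)$ queries. Chen and Crawford (2023) adapted both thresholding and Stochastic-Greedy to cover. For a target $(1-\delta)f(V)$, their query bounds carry a logarithmic factor and grow as $\delta\to0$. Bienkowski et al. (2026) study the best ratio achievable for every budget at once.

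**Lower Bounds:** For constant-factor maximization, Kuhnle (2021) and Li et al. (2022) proved that $\Omega(n/k)$ queries are needed. The latter also proved $\Omega(n/\log n)$ when $k=\Theta(n)$. Peng and Rubinstein (2025) obtained $\tilde\Omega(n)$ for all $k=o(n)$. None of these bounds exceeds $n$. A recent deterministic lower bound (arXiv:2612.21633) concerns knapsack-constrained maximization at the exact ratio $1-1/e$. We know of no earlier superlinear bound for cover or for orderings at a ratio that greedy attains.

**Our Approach:** Our adversary answers queries in stages of geometrically decreasing weight. Layers of decreasing weight also appear in the lower bound for submodular minimization of Chakrabarty et al. (2022). The new step is to enclose the queries of a stage in sets of size $n/2$, and to combine these sets using the exponential mechanism of McSherry and Talwar (2007). The stability that makes this mechanism private also keeps our function submodular. To remove all $\log n$ losses, we add random projections in the spirit of locality-sensitive hashing (Indyk and Motwani 1998).

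For orderings we use truncated functions in the style of Svitkina and Fleischer (2011). Good elements are hidden in noise, as in adaptive sensing (Arias-Castro, Candès and Davenport 2013). Our noise must be bounded, and we handle it with a two-sided shift of the kind used by Pfister (1981) in statistical mechanics.

## 3. The Limits of Laziness

This section states the results and explains the ideas behind them. All proofs are in the appendix. We write $\log$ for $\log_2$.

### 3.1 Cover without Random Sampling

A *$b$-bit instance* is an integer-valued monotone submodular function with $f(\emptyset)=0$ and $f(V)\le2^b$. A *cover* is a set $S$ with $f(S)=f(V)$, and $\mathrm{opt}$ is the smallest size of a cover.

Let $D(n,b,\alpha)$ be the least worst-case number of queries of a deterministic algorithm that returns a cover of size at most $\alpha\cdot\mathrm{opt}$ on every $b$-bit instance. Greedy has ratio at most $b$ when $b\ge4$.

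The natural way to trade accuracy for speed is to run thresholded greedy on blocks of elements.

> **Algorithm 1: Block-Greedy**
>
> **Input:** a $b$-bit instance and a ratio $\alpha$ with $2b\le\alpha\le n$.
>
> 1. Let $s=\lfloor\alpha/(2b)\rfloor$. Split $V$ into $\lceil n/s\rceil$ blocks of size at most $s$. Set $A\leftarrow\emptyset$.
> 2. For $\tau=2^{b-1},2^{b-2},\dots,1$ and for each block $B$: if $\Delta(B|A)\ge\tau$, set $A\leftarrow A\cup B$.
> 3. Return $A$.

Our main theorem says that no deterministic algorithm does substantially better.

**Theorem 1.** *There is an absolute constant $C$ such that, whenever $C\log n\le b\le\alpha\le n/(C\log n)$,*
$$D(n,b,\alpha)=\Omega\!\left(\frac{nb^2}{\alpha\log^3n}\right).$$
*If also $\alpha\ge2b$, then Block-Greedy shows that $D(n,b,\alpha)=O(nb^2/\alpha)$.*

The factor $\log^3n$ matters when $b$ is small. Near the greedy ratio, it can be replaced by a loss that does not depend on $n$.

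**Theorem 2.** *For every $\rho\ge1$ there is a constant $C$ such that, whenever $b\ge C$ and $n\ge Cb\log^2b$,*
$$D(n,b,\rho b)\ge \frac{nb}{\log^{13}b}.$$

For example, when $f(V)\le n$, a deterministic $O(\log n)$-approximation needs $n\log n/(\log\log n)^{O(1)}$ queries. The same proof applies to maximization with high accuracy.

**Corollary 3.** *Fix $\rho\ge1$. Let $\delta$ be sufficiently small, and let $n$ be sufficiently large in terms of $\delta$. Suppose a deterministic algorithm, given $k$, returns at most $\rho k\log(1/\delta)$ elements of value at least $(1-\delta)\mathrm{OPT}_k$. Then for some $k$ and $f$ it makes*
$$\Omega\!\left(\frac{n\log(1/\delta)}{(\log\log(1/\delta))^{13}}\right)$$
*queries.*

For a suitable constant $\rho$, this is nearly matched by running a deterministic linear-time maximizer $O(\log(1/\delta))$ times on the residual function.

To see the idea of the proofs, consider the uncovered value $f(V)-f(S)$. During a stage, the adversary answers as though one part of this value depended only on $|S|$. A stage is short enough that any cluster of similar queries touches at most half of $V$. We call the union of such a cluster a *container*.

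When the stage ends, the adversary declares that this part of the value is covered by every set that fits in no container. It then repeats the game with a much smaller part of the value. Each stage uses only a few of the $b$ bits. At the end, a small random set fits in no container and so is a cover, while no small set queried by the algorithm is one.

### 3.2 Cover with Random Sampling

A simple sampling algorithm shows that the dependence on $b$ is caused by determinism. We have not optimized its logarithmic factors.

> **Algorithm 2: Sampled-Blocks**
>
> 1. For each power of two $s\le n$, split $V$ into $\lceil n/s\rceil$ blocks of size at most $s$.
> 2. For each power of two $\kappa\le n$, start from $A=\emptyset$ and repeat the following step $\lceil12n(1+\log n)\rceil$ times, stopping early if $A$ is a cover. Draw $s$ uniformly, and draw a uniform block $B$ of the partition for $s$. If $\Delta(B|A)\ge s\,(f(V)-f(A))/\kappa$, set $A\leftarrow A\cup B$.
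> 3. Return the smallest cover found, or $V$ if none was found.

**Proposition 4.** *For every $b\ge4$, Sampled-Blocks makes $O(n\log^2n)$ queries and, with probability at least $2/3$, returns a cover of size at most $4b\cdot\mathrm{opt}$.*

Take $\alpha=4b$ and $b=\Theta(n/\log n)$ in Theorem 1. The same task then costs $O(n\log^2n)$ queries with randomness and $\Omega(n^2/\log^4n)$ without it.

### 3.3 Maximization without Knowing $k$

An algorithm computes a *$\beta$-approximate ordering of length $k$* if, on every monotone submodular $f$, it outputs $k$ elements whose prefixes satisfy $\mathbf E f(A_\ell)\ge\beta\,\mathrm{OPT}_\ell$ for all $\ell\le k$. Thresholded greedy achieves $\beta=1-1/e-\varepsilon$ with $O(\varepsilon^{-1}n\log(k/\varepsilon))$ queries, when stopped at $\varepsilon/k$ times the largest singleton value. Here sampling does not help.

**Theorem 5.** *For every $\beta\in(0,1]$ there is $c>0$ such that the following holds for all large $n$ and all $2\le k\le n$. Every randomized algorithm that computes a $\beta$-approximate ordering of length $k$ makes at least $c\,n\log k$ queries in expectation on some instance.*

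The hard function hides an independent good set at each of $\Omega(\log k)$ scales. A query gives information about only one scale, and each scale needs $\Omega(n)$ queries. A bound of $n/\mathrm{polylog}(n)$ per scale would not give a superlinear total.

## 4. Conclusion

The speedup of Stochastic-Greedy over lazy greedy has two limits. Its independence of $k$ requires knowing $k$. Its extension to cover requires randomness, since without randomness thresholded greedy on blocks is nearly optimal across the tradeoff between accuracy and cost.

Polylogarithmic gaps remain in Theorems 1 and 2. Our hard instances are general submodular functions, and we leave open whether the bounds also hold for coverage functions.

## Appendix, Analysis

### A.1 Gap Functions

Fix a set $S$ and distinct elements $e,e'\notin S$. For a set function $G$, let $G_{00},G_{10},G_{01},G_{11}$ be its values at $S$, $S+e$, $S+e'$ and $S+e+e'$. Put
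$$\nabla G=G_{00}-G_{10}-G_{01}+G_{11}.$$

Call $G$ a *gap function* if it is nonnegative and nonincreasing, and $\nabla G\ge0$ for all $S,e,e'$. If $g$ is a gap function with $g(V)=0$, then $f=g(\emptyset)-g$ is monotone submodular, and its covers are the zeros of $g$. Two examples of gap functions are $\mathbf 1[S\subseteq U]$ and $(1-|S|/M)_+$.

Throughout, $K\ge2$ is an integer, and
$$\lambda=1-\frac1K,\qquad \xi=\frac1{20K^2}.$$

**Lemma 6.** *(a) Nonnegative linear combinations and products of gap functions are gap functions.*

*(b) Let $G$ be a gap function and put $g^*(S)=\lambda^{|S|}G(S)$. If $|g(S)-g^*(S)|\le5\xi\,g^*(S)$ for all $S$, then $g$ is a gap function.*

*Proof.* In (a), only the condition on $\nabla$ for products needs an argument. It follows from the identity
$$\nabla(GH)=G_{11}\nabla H+H_{00}\nabla G+(G_{10}-G_{11})(H_{00}-H_{10})+(G_{01}-G_{11})(H_{00}-H_{01}).$$

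For (b), we have $g^*_{00}-g^*_{10}\ge g^*_{00}/K$ and
$$\nabla g^*=\lambda^{|S|}\big[\lambda^2\nabla G+(1-\lambda^2)G_{00}-\lambda(1-\lambda)(G_{10}+G_{01})\big]\ge(1-\lambda)^2g^*_{00}=\frac{g^*_{00}}{K^2}.$$
Passing to $g$ changes each of the four values by at most $5\xi g^*_{00}=g^*_{00}/(4K^2)$. Both differences therefore stay nonnegative. Clearly $g\ge0$. ∎

### A.2 Containers

Let $\mathcal F$ be a nonempty family of sets, each of size less than $M$. A *$(P,W)$-scoring* of $\mathcal F$ is a list of at most $P$ functions $s_j:2^V\to[0,\infty)$ with the following properties.

1. Adding or removing one element changes each $s_j$ by at most $1$.
2. Every $B\in\mathcal F$ is a zero of some $s_j$, and every $s_j$ has a zero in $\mathcal F$.
3. Each *container* $U_j=\bigcup\{B\in\mathcal F:s_j(B)\le W\}$ has at most $n/2$ elements.

The scoring is *modular* if $\nabla s_j$ is identically zero for every $j$.

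**Lemma 7.** *Let $R\in\{8K,16K^2\}$ and $W=R\ln(P/\xi)$. Suppose $\mathcal F$ has a $(P,W)$-scoring, which is modular if $R=8K$. Then there is a function $H:2^V\to[0,1]$ such that:*

*(a) $\lambda^{|S|}H(S)$ is a gap function;*

*(b) $H(S)\ge1-\xi$ for all $S\in\mathcal F$;*

*(c) $H(S)=0$ if $S$ lies in no container, while $H(S)\ge2^{-M/K}/P$ if $S$ lies in a container and $|S|<M$.*

*Proof.* Define
$$Z(S)=\sum_je^{-s_j(S)/R},\qquad \pi_j(S)=\frac{e^{-s_j(S)/R}}{Z(S)},\qquad H(S)=\sum_j\pi_j(S)\,\mathbf 1[S\subseteq U_j].$$

If $S\in\mathcal F$, then $Z(S)\ge1$, and $S\not\subseteq U_j$ implies $s_j(S)>W$. Hence $1-H(S)\le Pe^{-W/R}=\xi$, which is (b).

If $|S|<M$, then $s_j(S)\le2M$ by properties 1 and 2. Since $Z\le P$, we get $\pi_j(S)\ge e^{-2M/R}/P\ge2^{-M/K}/P$. This gives (c).

For (a), by Lemma 6(a) it suffices to show that $p(S)=\lambda^{|S|}\pi_j(S)$ is a gap function. Put $u=p_{10}/p_{00}$, $v=p_{01}/p_{00}$ and $\sigma=\nabla\ln\pi_j$. Adding an element changes $\ln\pi_j$ by at most $2/R$, so
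$$u,v\le\lambda e^{2/R}\le(1-1/K)(1+4/R)\le1-\frac1{2K}.$$
Thus $p$ is decreasing, and
$$\frac{\nabla p}{p_{00}}=(1-u)(1-v)+uv(e^\sigma-1)\ge\frac1{4K^2}+\min\{\sigma,0\}.$$

It remains to show that $\sigma\ge-1/(4K^2)$. If $R=16K^2$, this follows from $|\sigma|\le4/R$.

Suppose instead that $R=8K$ and the scores are modular. Draw an index $i$ with probability $\pi_i(S)$. Let $X=e^{-(s_i(S+e)-s_i(S))/R}$, and define $Y$ in the same way with $e'$. Both lie in $[e^{-1/R},e^{1/R}]$, so their covariance is at most $\sinh^2(1/R)$. By modularity,
$$-\sigma=\nabla\ln Z=\ln\frac{\mathbf E[XY]}{\mathbf EX\,\mathbf EY}\le e^{2/R}\sinh^2(1/R)=\frac{(e^{2/R}-1)^2}{4}\le\frac4{R^2}\le\frac1{4K^2}.\qquad∎$$

We need two scorings, one for each of Theorems 1 and 2.

**Lemma 8.** *Let $W\ge1$ and $M\le n/4$. Let $\mathcal F$ be a nonempty family of at most $m$ sets, each of size less than $M$.*

*(a) If $m\le n/(4W)$, then $\mathcal F$ has a modular $(n,W)$-scoring.*

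*(b) If $m\le n/(800W^2)$, then $\mathcal F$ has a $((2M)^t,W)$-scoring, where $t=\lceil\log(16M^2)\rceil$.*

*Proof.* (a) For each $B\in\mathcal F$, use the Hamming distance $s_B(S)=|S\triangle B|$. Its container has at most $M+mW\le n/2$ elements.

(b) Give each element an independent uniform vector in $\{-1,1\}^t$, and let $\phi(S)$ be the sum of the vectors of the elements of $S$. Say that $B$ and $B'$ are *far* if $|B\triangle B'|>100W^2$. Say that they *collide* if $\|\phi(B)-\phi(B')\|_\infty\le2W$.

A sum of $d$ random signs takes any given value with probability at most $1/\sqrt d$. A far pair therefore collides with probability at most
$$\left(\frac{4W+1}{10W}\right)^t\le2^{-t}\le\frac1{16M^2}.$$
Since $m\le n$, we can fix $\phi$ so that at most $n^2/(16M^2)$ ordered far pairs from $\mathcal F$ collide.

For each $z\in\phi(\mathcal F)$, use the score $s_z(S)=\|\phi(S)-z\|_\infty$. There are at most $(2M)^t$ such scores, and properties 1 and 2 hold.

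For property 3, let $\mathcal F_z=\{B\in\mathcal F:s_z(B)\le W\}$. If $|\mathcal F_z|\le n/(2M)$, then $|U_z|\le n/2$. Otherwise, since all pairs in $\mathcal F_z$ collide, some $B\in\mathcal F_z$ is far from at most $n/(8M)$ members of $\mathcal F_z$. Counting $B$, the members far from $B$, and the remaining members gives
$$|U_z|\le M+M\cdot\frac n{8M}+100W^2m\le\frac n2.\qquad∎$$

### A.3 The Adversary

**Lemma 9.** *Let $M\le n$ and $m,r,P,b$ be positive integers with $rm\ge2$, and let $R,W$ be as in Lemma 7. Suppose that every nonempty family of at most $m$ sets of size less than $M$ has a scoring as required there, and that*
$$b\ge\frac{5M}K+r\log(20K^2)+\log(MP).\tag{1}$$
*Put $k=\lceil\log(2rP)\rceil$. For every deterministic algorithm that makes at most $rm-2$ queries, there is a $b$-bit instance with $\mathrm{opt}\le k$ on which its output is not a cover of size less than $M$.*

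*Proof.* We tell the algorithm that $f(V)=2^b$, and we answer in terms of $g=2^b-f$. We treat $\emptyset$ as an extra first query and the output as an extra last query. A repeated query receives its old answer and is otherwise ignored. We interrupt the algorithm if it exceeds its query bound. The answers will turn out to be consistent with a valid instance, so this never happens.

*The answers.* Divide the queries into consecutive stages $i=0,\dots,r-1$ of length $m$. The last stages may be short or empty. Let $\mathcal F_i$ consist of the sets of size less than $M$ queried in stage $i$. When that stage ends, let $H_i$ be the function given by Lemma 7 for $\mathcal F_i$, or $H_i=0$ if $\mathcal F_i$ is empty. Put
$$w(S)=2^b\lambda^{2|S|}(1-|S|/M)_+ .$$
A query $S$ in stage $i$ receives the answer $\lceil a(S)\rceil$, where
$$a(S)=w(S)\Big(\sum_{j<i}\xi^jH_j(S)+\xi^i\Big).$$
This uses only completed stages. It gives $2^b$ for the first query $\emptyset$, and it is positive whenever $|S|<M$.

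*The instance.* After the run, define
$$g^*(S)=w(S)\sum_{j=0}^{r-1}\xi^jH_j(S).$$
Let $g(S)$ be the answer given if $S$ was queried, and $\lceil g^*(S)\rceil$ otherwise. By Lemmas 6(a) and 7(a), $g^*$ is $\lambda^{|S|}$ times a gap function. We claim that
$$|g(S)-g^*(S)|\le5\xi\,g^*(S)\quad\text{for all }S.\tag{2}$$

Both sides vanish if $|S|\ge M$, so assume $|S|<M$. Since $\lambda^K\ge1/4$, we have $w(S)\ge2^{b-4M/K}/M$. By Lemma 7(c) and (1), either $g^*(S)=0$ or
$$g^*(S)\ge\frac{2^{b-5M/K}\,\xi^{r-1}}{MP}\ge\frac1\xi.\tag{3}$$
This proves (2) for sets that were not queried.

Now let $S\in\mathcal F_i$. Lemma 7(b) gives $g^*(S)\ge w(S)\xi^i/2$, and also
$$|g^*(S)-a(S)|=w(S)\Big|\xi^i(H_i(S)-1)+\sum_{j>i}\xi^jH_j(S)\Big|\le2\xi^{i+1}w(S)\le4\xi\,g^*(S).$$
By (3), rounding adds at most $\xi g^*(S)$. This proves (2).

By Lemma 6(b), $g$ is a gap function. It is integer-valued, with $g(\emptyset)=2^b$ and $g(V)=0$. So $f=2^b-g$ is a $b$-bit instance that agrees with every answer. The output was one of the queries, so it is not a cover if its size is less than $M$.

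*The optimum.* There are at most $rP$ containers, each of size at most $n/2$. Draw $k$ elements independently and uniformly. With probability at least $1-rP2^{-k}\ge1/2$, the resulting set lies in no container. Then $g^*$ vanishes on it, and by (2) so does $g$. Hence $\mathrm{opt}\le k$. ∎

In particular, $D(n,b,\alpha)\ge rm-1$ whenever Lemma 9 applies and $M>\alpha k$. In both applications we choose $M$ and $P$, and then set
$$K=\Big\lceil\frac{15M}b\Big\rceil,\qquad r=\Big\lfloor\frac b{3\log(20K^2)}\Big\rfloor .$$
With these choices, (1) holds as soon as $\log(MP)\le b/3$.

**Proof of Theorem 1.** Take $M=\lceil4\alpha\log n\rceil$, $P=n$, $R=8K$ and $m=\lfloor n/(4W)\rfloor$. For large $C$ we have $M\le n/4$, $2\le K\le n$ and $\log(MP)\le b/3$. Lemma 8(a) supplies the scorings. Since $r\le n$, we have $k\le3\log n$, and so $M>\alpha k$.

Moreover, $r=\Omega(b/\log n)$ and
$$W=O(K\log n)=O\!\left(\frac{\alpha\log^2n}{b}\right).$$
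The last quantity is $O(n/C^2)$, so $m\ge2$. Therefore
$$D(n,b,\alpha)\ge rm-1=\Omega\!\left(\frac b{\log n}\cdot\frac{nb}{\alpha\log^2n}\right).$$

For the upper bound, Block-Greedy makes $b\lceil n/s\rceil=O(nb^2/\alpha)$ queries. During the pass with threshold $\tau$, every element has marginal gain at most $2\tau$, so $f(V)-f(A)\le2\tau\cdot\mathrm{opt}$. Each added block thus removes at least a $1/(2\,\mathrm{opt})$ fraction of the uncovered value. That value is at least $1$ before the last addition. Hence at most $1+2\,\mathrm{opt}\cdot b\ln2\le2b\cdot\mathrm{opt}$ blocks are added, and $|A|\le\alpha\cdot\mathrm{opt}$. After the last pass all marginal gains are zero, so $A$ is a cover. ∎

**Proof of Theorem 2.** Let $\alpha=\rho b$. Hidden constants may depend on $\rho$. Take $M=\lceil10\alpha\log^2\alpha\rceil$ and $P=(2M)^t$, with $t$ as in Lemma 8(b). Take $R=16K^2$ and $m=\lfloor n/(800W^2)\rfloor$.

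For large $C$ we have $M\le\min\{n/4,\alpha^2\}$. Thus $\log P\le(2\log\alpha+1)(4\log\alpha+5)$. It follows that $\log(MP)\le b/3$ and $k\le9\log^2\alpha$, so $M>\alpha k$. Lemma 8(b) supplies the scorings.

Finally, $K=O(\log^2b)$ and $W=O(\log^6b)$. Hence $m=\Omega(n/\log^{12}b)$ and $r=\Omega(b/\log\log b)$. For large $b$ this gives $rm-1\ge nb/\log^{13}b$. ∎

**Proof of Corollary 3.** Let $b=\lceil\log(1/\delta)\rceil-1$. Use the parameters of the previous proof with $\alpha=2\rho b$, and give the algorithm the number $k$ from Lemma 9. On the instance of that lemma, $\mathrm{OPT}_k=f(V)$ and $\delta f(V)<1$. A correct output is therefore a cover of size at most $\rho k\log(1/\delta)\le\alpha k<M$. So the algorithm needs at least $rm-1$ queries. ∎

### A.4 Random Sampling

**Proof of Proposition 4.** The query bound is immediate. Let $O$ be an optimal cover, and assume $k=|O|\ge1$. Consider the power of two $\kappa\in[2k,4k)$. If $\kappa>n$, then even $V$ is a 4-approximation, so assume $\kappa\le n$.

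While $g=f(V)-f(A)$ is positive, put $x_o=\kappa\Delta(o|A)/g\le n$ for $o\in O$. Submodularity gives $\sum_ox_o\ge\kappa$. So the terms with $x_o\ge1$ sum to at least $\kappa-k\ge k$.

For such an element $o$, let $s$ be the largest power of two not exceeding $x_o$. The block containing $o$ in the partition for $s$ would be accepted, and it is drawn with probability at least $x_o/(4n(1+\log n))$. Each step therefore adds at least $k/(4n(1+\log n))$ new elements of $O$ in expectation. Since $O$ has only $k$ elements, the expected number of steps needed to reach a cover is at most $4n(1+\log n)$. Markov's inequality gives success probability at least $2/3$.

A block that lowers $g$ to $g'>0$ has size at most $\kappa(g-g')/g\le\kappa\ln(g/g')$. The last block has size at most $\kappa$. Thus $|A|\le\kappa(1+b\ln2)\le4bk$. ∎

### A.5 Orderings

The following lemma says that few linear measurements cannot locate a large coordinate hidden in bounded noise. Let $X\in(0,1)^n$ have independent coordinates with density $630x^4(1-x)^4$.

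**Lemma 10.** *Consider a deterministic, measurable procedure that adaptively asks for at most $m$ subset sums of a vector $y\in\mathbb R^n$, and outputs a set $A(y)$ of at most $a$ coordinates. For every $v\in\mathbb R^n$ and $L>0$,*
$$\sum_{i=1}^n\Pr[i\in A(v+X+L\mathbf e_i)]\le2a+101L^2\sqrt{mn}.$$

*Proof.* Let $\psi$ be the square root of the density of $X$, extended by zero outside the cube. Let $h(x)=x^{-2}+(1-x)^{-2}$. Since $h(x)^2x^4(1-x)^4\le1$, we have $\mathbf Eh(X_j)^2\le630$.

For $x$ in the cube and any $u\in\mathbb R^n$,
$$\psi(x-u)\psi(x+u)\ge\psi(x)^2\Big(1-2\sum_ju_j^2h(x_j)\Big).\tag{4}$$
Indeed, if $x-u$ or $x+u$ is outside the cube, the right side is negative. Otherwise the left side equals
$$\psi(x)^2\prod_j\big(1-u_j^2/x_j^2\big)^2\big(1-u_j^2/(1-x_j)^2\big)^2,$$
and (4) follows from $\prod(1-c_l)\ge1-\sum c_l$ for $c_l\in[0,1]$.

Let $\Pi(x)$ be the orthogonal projection onto the span of the indicator vectors queried on input $v+x$. It takes finitely many values and has rank at most $m$. Adding a vector of $\ker\Pi(x)$ to this input leaves the whole transcript unchanged.

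Fix $i$ and put $u(x)=L\,\Pi(x)\mathbf e_i$. The inputs
$$v+(x-u(x))+L\mathbf e_i\qquad\text{and}\qquad v+(x+u(x))-L\mathbf e_i$$
both have the same transcript as $v+x$. So each of $x-u(x)$ and $x+u(x)$ determines that transcript, hence $u(x)$, hence $x$. The maps $x\mapsto x\mp u(x)$ are therefore injective piecewise translations, and they preserve Lebesgue measure.

Let $p_i$ be the $i$-th probability in the statement, and let $E=\{x\in(0,1)^n:i\notin A(v+x)\}$. The previous paragraph gives
$$\int_E\psi(x-u(x))^2\,dx\le1-p_i,\qquad\int_E\psi(x+u(x))^2\,dx\le1.$$
By Cauchy–Schwarz and (4),
$$1-\frac{p_i}2\ge\sqrt{1-p_i}\ge\Pr[i\notin A(v+X)]-2L^2\,\mathbf E\sum_j\Pi(X)_{ji}^2\,h(X_j).$$

Now sum over $i$. We have $\sum_i\Pi_{ji}^2=\Pi_{jj}$ and $\sum_j\Pi_{jj}^2\le\operatorname{tr}\Pi\le m$. A second use of Cauchy–Schwarz gives
$$\sum_ip_i\le2a+4L^2\,\mathbf E\sum_j\Pi(X)_{jj}\,h(X_j)\le2a+4L^2\sqrt{630\,mn}.\qquad∎$$

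**Proof of Theorem 5.** Fix $\eta\le\beta/20$ with $1/\eta$ an integer, and put $L=1/\eta-2$. Let $k_j=\eta^{-2j}$ for $j=0,\dots,J$, where $J$ is the largest index with $k_J\le\min\{k,\eta n\}$. Then $J+1\ge\log k/(3\log(1/\eta))$.

*The instance.* Independently for each $j$, draw a uniform set $O_j$ of size $k_j$ and a copy $X^j$ of $X$. Define weights
$$w^j=\eta\,(\mathbf 1+X^j+L\mathbf 1_{O_j}).$$
They lie in $(\eta,2\eta)$ outside $O_j$ and in $(1-\eta,1)$ on $O_j$. Writing $w^j(S)$ for the total weight of $S$, put
$$f_j(S)=\min\{|S|,\ \eta k_j+w^j(S),\ k_j\},\qquad f=\sum_{j=0}^Jf_j/\sqrt{k_j}.$$
The minimum of the first two terms in $f_j$ equals $w^j(S)+\min\{\sum_{e\in S}(1-w^j_e),\eta k_j\}$. Hence each $f_j$, and so $f$, is monotone submodular.

We have $f_j(S)=|S|$ when $|S|\le\eta k_j$, and $f_j(S)=k_j$ when $|S|\ge k_j/\eta$. Thus a query depends on $w^j$ only if its size lies in the window $(\eta k_j,k_j/\eta)$, and then only through one subset sum. These windows are disjoint. Let $q_j$ be the expected number of queries in window $j$. It suffices to show that $q_j\ge\eta^7n/700$ for every $j$.

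*A good prefix must find much of $O_j$.* Let $A$ be the output prefix of length $k_j$. The scales below $j$ contribute at most $\sum_{i<j}\sqrt{k_i}\le2\eta\sqrt{k_j}$ to $f(A)$. Those above $j$ contribute at most $\sum_{i>j}k_j/\sqrt{k_i}\le2\eta\sqrt{k_j}$. Also $f_j(A)\le3\eta k_j+|A\cap O_j|$, while $f(O_j)\ge\sqrt{k_j}$. The approximation guarantee therefore gives
$$\mathbf E|A\cap O_j|/k_j\ge\beta-7\eta.$$

Modify the algorithm to stop with $A=\emptyset$ if it attempts more than $m=q_j/\eta$ queries in window $j$. By Markov's inequality, this happens with probability at most $\eta$. So a uniform element $o$ of $O_j$ still belongs to $A$ with probability at least $\beta-8\eta\ge12\eta$.

*Finding it takes linearly many queries.* Condition on the algorithm's coins, on all other scales, and on $O_j\setminus\{o\}$. Then $o$ is uniform over at least $n/2$ elements. The modified algorithm is a procedure as in Lemma 10, with $v=L\mathbf 1_{O_j\setminus\{o\}}$ and $a=k_j$. We extend it arbitrarily to answers that no valid instance produces. The lemma gives
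$$12\eta\le\frac2n\Big(2k_j+101\eta^{-2}\sqrt{mn}\Big)\le4\eta+202\,\eta^{-2}\sqrt{m/n}.$$
Hence $q_j=\eta m\ge\eta^7n/700$. Summing over $j$ completes the proof. ∎
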